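# Learning with Little Coding

Claude

*Autonomous unpublished manuscript*

**Abstract**

An iterative learner reads a language one element at a time and retains only its latest hypothesis. If a language has several *names* in the hypothesis space, then the choice among those names can serve as memory. Jain, Moelius & Zilles showed that such coding tricks cannot always be avoided. We ask *how much* coding is needed. We measure it by the number of names per language, and by the number of *limits* per language, i.e., names to which the learner converges on some text.

Both measures yield strict hierarchies, and neither hierarchy exhausts iterative learning. There is a uniformly decidable, iteratively identifiable class for which every successful iterative learner, computable or not, has infinitely many limits on a single language.

Jain, Moelius & Zilles proved that a class identifiable with one limit per language is identifiable with one name per language. For classes of infinite languages, we extend this to every finite bound. For arbitrary classes, the extension fails at once: some class is identifiable with *two* limits per language, yet requires *infinitely many* names for one of its languages.

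Finally, we show that coding can stand in for computational power. For each computable ordinal $\alpha$, some class is identifiable with two names per language, and is identifiable with one name per language by exactly those oracles that compute $\emptyset^{(\alpha)}$.

## 1. Introduction

In Gold's model of language learning [Gol67], a learner reads a listing of an unknown language and must converge to a correct hypothesis. Wiehagen's *iterative* learners [Wie76] must compute each hypothesis from the previous hypothesis and the current input alone. We write **It** for the collection of classes that they identify.

Hypotheses are indices in a *hypothesis space* $(X_j)_{j\in\mathbb N}$. Call $j$ a *name* of $X_j$. A learner with two names for each language can carry one bit of information without altering its conjecture. Jain, Moelius & Zilles [JMZ13] call such uses of syntax *coding tricks*. Their models for restricting these tricks include the following.

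- In *injective* learning (**InjIt**), each set has at most one name.
- In *order independent* learning (**OrdIndIt**, cf. [BB75]), the learner converges to the same name on all texts for a target language.
- In *extensional* learning (**ExtIt**), equivalent hypotheses and equal inputs lead to equivalent hypotheses.

They prove that $\mathbf{InjIt}=\mathbf{OrdIndIt}\subset\mathbf{ExtIt}\subset\mathbf{It}$ [JMZ13, Theorems 15, 16, and 22]. So coding is sometimes necessary. These results do not say whether a single bit would always do, or whether the need for coding can be unbounded.

To address this, we consider two families of models. In $\mathbf{InjIt}_k$, each set has at most $k$ names. In $\mathbf{OrdIndIt}_k$, the learner has at most $k$ *limits* on each target language, where a limit is a name to which the learner converges on some text for that language. The subscript $*$ means "finitely many".

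Our first result is that both hierarchies are strict, and that $\mathbf{It}\not\subseteq\mathbf{OrdIndIt}_*$ (Theorem 3 and Corollary 5). The lower bounds hold even for noncomputable learners. Intuitively, a learner may have to retain one input as a witness. Having already discarded an unknown amount of data, it cannot insist that the witness come from a fixed finite set. Even extensional learners can need infinitely many limits (Proposition 6).

Next, we ask whether the equality $\mathbf{InjIt}=\mathbf{OrdIndIt}$ persists at higher levels. For classes of infinite languages, it persists at every finite level (Theorem 7), but not at level $*$ (Theorem 8). For arbitrary classes, it holds at level 1 only. In fact (Theorem 9),

$$\mathbf{OrdIndIt}_2\not\subseteq\mathbf{InjIt}_* .$$

Thus, a learner that needs just one bit of coding in the limit may need an infinitely redundant hypothesis space. Figure 1 shows the resulting picture.

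$$\begin{array}{ccccccccccc}
\mathbf{InjIt}_1&\subset&\mathbf{InjIt}_2&\subset&\mathbf{InjIt}_3&\subset&\cdots&\subset&\mathbf{InjIt}_*\\
\|&&\cap&&\cap&&&&\cap\\
\mathbf{OrdIndIt}_1&\subset&\mathbf{OrdIndIt}_2&\subset&\mathbf{OrdIndIt}_3&\subset&\cdots&\subset&\mathbf{OrdIndIt}_*&\subset&\mathbf{It}
\end{array}$$

*Figure 1: The two hierarchies. The equality is from [JMZ13]. All inclusions shown are proper, and the only others are those that follow by transitivity.*

Lastly, we ask what it costs to remove coding when removal is possible. Theorem 13 realizes a wide range of exact trade-offs between names and oracles. One bit of coding can be worth precisely $\emptyset^{(\alpha)}$, for any computable ordinal $\alpha$. There is also a class that some oracle identifies without coding, while every hyperarithmetical learner for it needs infinitely many limits (Corollary 14).

The closest earlier work is [JMZ13], and we indicate below where we adapt its ideas. One-one hypothesis spaces for iterative learners are also studied in [JS08, BCJS10, JKMS16]. Kleinberg et al. [KMSV26] forbid both synonyms and hypotheses outside the class, and show that three languages can then be too many. The bounded memory states models of [CCJS07, KS20] restrict the number of states used overall, or on one text, whereas we count the states attached to one language. To our knowledge, the levels $k>1$ of Figure 1 have not been compared before.

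Section 2 fixes notation. Section 3 establishes the hierarchies, Section 4 compares them, and Section 5 treats oracles.

## 2. Preliminaries

We follow [Rog67] for computability theory. $K$ is the halting problem, and "ce" means computably enumerable. $\langle\cdot,\cdot\rangle$ is Cantor's pairing function, so $\langle x,y\rangle\ge\max\{x,y\}$. Finite objects are identified with their codes.

A *text* is an infinite sequence over $\mathbb N\cup\{\#\}$. The *content* of a sequence is the set of numbers occurring in it, and a text *for* $L$ is one with content $L$. A text is *fat* if $\#$ and each element of its content occur in it infinitely often. We write $t[\ell]$ for the prefix of $t$ of length $\ell$, and $\mathrm{Seq}(L)$ for the set of finite sequences with content included in $L$.

A numbering $(X_j)_{j\in\mathbb N}$ is *effective* if the relation $x\in X_j$ is ce. A class is *uniformly decidable* if it has a numbering for which this relation is decidable.

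### 2.1. Iterative Learning with Bounded Coding

A *learner* consists of a partial function $M:\mathbb N\times(\mathbb N\cup\{\#\})\to\mathbb N$, an initial hypothesis, and a numbering $(X_j)_{j\in\mathbb N}$. We denote it simply by $M$. On the empty sequence, $M^*$ is the initial hypothesis, and $M^*(\sigma\cdot x)=M(M^*(\sigma),x)$.

$M$ *identifies* $L$ if, on each text $t$ for $L$, the values $M^*(t[\ell])$ are all defined and converge to a name of $L$. It identifies a class if it identifies each member. A *limit of $M$ on $L$* is a hypothesis to which $M$ converges on some text for $L$.

A learner is *effective* if $M$ is partial computable and its numbering is effective. **It** is the collection of classes identified by effective learners. We fix an algorithmic list $N_0,N_1,\ldots$ of all effective learners.

A hypothesis $j$ *ignores* $x$ if $M(j,x)=j$. We use two simple facts throughout.

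- Inserting an ignored input does not affect later hypotheses.
- If $M$ converges to $j$ on $\sigma\cdot t$, where $t$ is fat, then $j$ ignores every element of $\mathrm{content}(t)\cup\{\#\}$.

**Definition 1.** Let $k\in\{1,2,\ldots\}\cup\{*\}$, where $1<2<\cdots<*$ and "at most $*$" means "finitely many".

(a) $\mathcal L\in\mathbf{InjIt}_k$ iff some effective learner identifies $\mathcal L$, and every set has at most $k$ names in its numbering.

(b) $\mathcal L\in\mathbf{OrdIndIt}_k$ iff some effective learner identifies $\mathcal L$, and has at most $k$ limits on each $L\in\mathcal L$.

(c) $\mathbf{InjIt}_k[A]$ and $\mathbf{OrdIndIt}_k[A]$ are defined in the same way, except that the function $M$ may use the oracle $A$.

Each limit on an identified language is a name of that language. Hence $\mathbf{InjIt}_k[A]\subseteq\mathbf{OrdIndIt}_k[A]$.

### 2.2. Conventions for Constructions

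We write elements of languages as symbols, such as $b_m$ or $c(i,y)$. Symbols are computably coded as distinct numbers, leaving an infinite decidable set of *spare* numbers.

We describe a learner by its *states*. These form an infinite decidable set of finite objects, and they serve as its hypotheses. A state not declared to name a language is *auxiliary*. Each auxiliary state names the singleton of its own spare number, so auxiliary states create no redundancy. Inputs for which no action is specified are ignored.

## 3. The Number of Names Needed

This section presents uniformly decidable classes $\mathcal G_1,\mathcal G_2,\ldots,\mathcal G_\infty$ such that $\mathcal G_k$ needs exactly $k$ names. For finite $k$, the idea is that of the class in [JMZ13, Theorem 22], with $k$ infinite languages in place of two.

Let $1\le k<\infty$. The class $\mathcal G_k$ consists of the languages

$$P_u=\{a(u,y)\mid y\in\mathbb N\}\quad(u<k),\qquad H_m=\{a(u,y)\mid u<k,\ y<m\}\cup\{b_m\}\quad(m\in\mathbb N),$$

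and, for each symbol $d=d(m,u,v)$ with $u<v<k$, the *twins*

$$G_d^0=H_m\cup\{d,a(u,m)\},\qquad G_d^1=H_m\cup\{d,a(v,m)\}.$$

The infinite case requires a different construction. Let

$$P=\{a_y\mid y\in\mathbb N\},\qquad Q=\{q_y\mid y\in\mathbb N\},\qquad U_n=P\cup Q\cup\{b_n\}.$$

A pair $(F^0,F^1)$ of finite subsets of $U_n$, both containing $b_n$, is *$n$-admissible* if:

(A1) no $q_y$ with $y\ge n$ lies in $F^0\cap F^1$;

(A2) some element of $P$ lies in $F^1-F^0$.

The class $\mathcal G_\infty$ consists of $Q$, all $U_n$, and, for each admissible pair, the twins $G^i_d=F^i\cup\{d\}$ $(i=0,1)$, where $d$ is the symbol $d(F^0,F^1)$.

Let $!$ be a further symbol. For $G\in\mathcal G_k$, put $G^+=G\cup\{!\}$ if $G$ has the form $G_d^1$, and put $G^+=G$ otherwise. Let $\mathcal G_k^+=\{G^+\mid G\in\mathcal G_k\}$. These variants are used in Section 5.

**Lemma 2.** Uniformly in $k\in\{1,2,\ldots,\infty\}$, there are effective learners $M_k$ and $M_k^+$ as follows.

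(a) $M_k$ identifies $\mathcal G_k$. If $k$ is finite, then each set has at most $k$ names.

(b) $M_k^+$ identifies $\mathcal G_k^+$, and each set has at most one name.

*Proof.* Each learner has states $[d,i]$, naming $G_d^i$ in (a) and $(G_d^i)^+$ in (b).

(a) Suppose that $k$ is finite. The initial state is auxiliary. An element of $P_u$ takes it to $(u,\emptyset)$, which names $P_u$. In state $(u,S)$, the learner ignores $P_u$ and adds elements of the other $P_v$ to $S$.

On first reading $b_m$ or some $d(m,\cdot,\cdot)$, the learner forms a guess $w<k$. It takes $w=v$ if $S$ contains some $a(v,m)$, and $w=u$ otherwise. From the initial state, it takes $w=0$. It enters the state $(H_m,w)$, which names $H_m$. There, an input $a(v,m)$ resets $w$ to $v$.

On reading $d=d(m,u,v)$, the learner first forms $w$, if necessary. It moves to $[d,1]$ if $w=v$, and to $[d,0]$ otherwise. Afterwards, $a(u,m)$ leads to $[d,0]$, and $a(v,m)$ leads to $[d,1]$.

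This learner identifies each $P_u$ and $H_m$. A twin contains exactly one element $a(w,m)$. That element is stored in $S$, or belongs to the first $P_u$ encountered, or is read after the guess is formed. In each case, the final state is correct. Each $H_m$ has $k$ names, and every other set has at most one.

Now let $k=\infty$. The learner keeps a finite set $S$, initially empty, and its initial state names $Q$. Until some $b_n$ appears, it stores elements of $P$ and ignores $Q$. After $b_n$, its state is $(n,S)$, which names $U_n$. It continues storing elements of $P$ until it reads some $q_y$ with $y\ge n$. It stores this *witness*, and then stores nothing more.

On reading $d=d(F^0,F^1)$, it moves to $[d,1]$ if $S$ meets $F^1-F^0$, and to $[d,0]$ otherwise. Any element of $F^1-F^0$ takes $[d,0]$ to $[d,1]$.

This learner identifies $Q$ and each $G_d^0$. On a text for $U_n$, a witness eventually arrives, and the learner converges. Consider a text for $G^1_d$. If a witness is stored, then it lies in $F^1-F^0$ by (A1). Otherwise, the element given by (A2) is stored or is read after $d$. Either way, the limit is $[d,1]$.

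(b) Until $!$ or a symbol $d$ appears, the learner behaves as follows. For finite $k$, it conjectures $P_u$ on its first input $a(u,y)$, and switches permanently to $H_m$ on $b_m$. For $k=\infty$, it conjectures $Q$, and switches to $U_n$ on $b_n$. Each of these languages has one state.

Once $!$ or $d$ appears, the learner remembers only which of the two it has read. It uses one auxiliary state for $!$ alone, $[d,0]$ for $d$ alone, and $[d,1]$ for both. □ (**Lemma 2**)

The matching lower bounds assume nothing about computability.

**Theorem 3.**

(a) For finite $k$, each learner identifying $\mathcal G_k$ has at least $k$ limits on $H_m$, for all sufficiently large $m$.

(b) Each learner identifying $\mathcal G_\infty$ has infinitely many limits on $U_n$, for all sufficiently large $n$.

Part (b) depends on a lemma that we also use later. Let $\rho_n=q_0\cdots q_{n-1}$. For $z\ge n$, let $U_{n,z}=U_n-\{q_y\mid n\le y<z\}$. For a learner $M$, we make three definitions.

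- $M$ is *settled at $n$* if $M^*(\rho_n)$ is defined and ignores each $q_y$ with $y\ge n$. A learner identifying $Q$ converges on $q_0q_1\cdots$, and so is settled at all sufficiently large $n$.
- An *$(n,z)$-probe* is a sequence $\tau\in\mathrm{Seq}(U_{n,z})$ that extends $\rho_n$ and contains $b_n$, such that $j=M^*(\tau)$ is defined and no $x\in U_{n,z}\cup\{\#\}$ satisfies $M(j,x){\downarrow}\ne j$.
- An *$n$-collision* is a pair of sequences whose contents form an $n$-admissible pair, and on which $M^*$ is defined and equal. Appending $d\cdot\#^\infty$ shows that $M$ then fails on one of the corresponding twins.

**Lemma 4.** Let $M$ be any learner.

(a) Suppose that $M$ is settled at $n$ and identifies $U_n$. Then $(n,z)$-probes exist for each $z\ge n$, and each of them leads $M$ to a limit on $U_n$.

(b) Let $\tau$ be an $(n,z)$-probe and $\tau'$ an $(n,z')$-probe with $M^*(\tau)=M^*(\tau')$. Suppose that $y<z'$ for each $q_y$ in $\tau$, and let $x\in P-\mathrm{content}(\tau)$. Then $(\mathrm{content}(\tau),\mathrm{content}(\tau'\cdot x))$ is $n$-admissible, and $M^*(\tau'\cdot x)$ is undefined or equal to $M^*(\tau)$.

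(c) Under the assumptions of (a), if $M$ has finitely many limits on $U_n$, then $M$ has an $n$-collision.

*Proof.* (a) Inserting $q_n\cdots q_{z-1}$ directly after $\rho_n$ changes no later hypothesis. So, on every text for $U_{n,z}$ that extends $\rho_n$, $M$ converges to a limit on $U_n$. If $t$ is a fat text for $U_{n,z}$, then each long enough prefix of $\rho_n\cdot t$ is a probe. Conversely, if $\tau$ is a probe, then $M$ converges to $M^*(\tau)$ on $\tau\cdot t$.

(b) Each $q_y$ in $\tau'$ with $y\ge n$ has $y\ge z'$, which gives (A1). The element $x$ gives (A2). The last assertion holds because $\tau'$ is a probe.

(c) Let $z_0=n$. Given $z_i$, choose an $(n,z_i)$-probe $\tau_i$, and choose $z_{i+1}>z_i$ exceeding every $y$ with $q_y$ in $\tau_i$. By (a), two of these probes lead to the same hypothesis. Apply (b), noting that $M^*$ is defined throughout $\mathrm{Seq}(U_n)$. □ (**Lemma 4**)

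*Proof of Theorem 3.* Part (b) follows from Lemma 4(c), since a learner identifying $\mathcal G_\infty$ has no collisions.

For (a), let $M$ identify $\mathcal G_k$. For each $u<k$, use a fat text to obtain $\tau_u\in\mathrm{Seq}(P_u)$ such that $M^*(\tau_u)$ ignores all of $P_u$. Let $m$ be large enough that each $\tau_u$ is in $\mathrm{Seq}(H_m)$, and let $\eta$ list $H_m$. Let $j_u$ be the limit of $M$ on $\tau_u\cdot\eta\cdot\#^\infty$, and choose $\ell$ such that $M^*(\tau_u\cdot\eta\cdot\#^\ell)=j_u$ for all $u<k$.

Suppose that $j_u=j_v$ with $u<v$, and let $d=d(m,u,v)$. Then $M$ has the same limit on

$$\tau_u\cdot a(u,m)\cdot\eta\cdot\#^\ell\cdot d\cdot\#^\infty\qquad\text{and}\qquad\tau_v\cdot a(v,m)\cdot\eta\cdot\#^\ell\cdot d\cdot\#^\infty.$$

These are texts for distinct twins, a contradiction. □ (**Theorem 3**)

**Corollary 5.** For each finite $k$, $\mathbf{InjIt}_{k+1}\not\subseteq\mathbf{OrdIndIt}_k$. Moreover, $\mathbf{It}\not\subseteq\mathbf{OrdIndIt}_*$.

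Recall from [JMZ13] that $\mathcal L\in\mathbf{ExtIt}$ iff some effective learner $M$ identifies $\mathcal L$ and satisfies

$$X_{M^*(\sigma)}=X_{M^*(\tau)}\ \Rightarrow\ X_{M^*(\sigma\cdot x)}=X_{M^*(\tau\cdot x)}$$

whenever $\sigma\cdot x$ and $\tau\cdot x$ lie in $\bigcup_{L\in\mathcal L}\mathrm{Seq}(L)$. The next result strengthens $\mathbf{ExtIt}\not\subseteq\mathbf{InjIt}$. As in [JMZ13, Theorem 23], we keep only as much of a difficult class as each opponent requires.

**Proposition 6.** $\mathbf{ExtIt}\not\subseteq\mathbf{OrdIndIt}_*$.

*Proof.* Call $n=\langle e,s\rangle$ *active* if $N_e$ has an $n$-collision. This property is ce. Let $\mathcal L$ consist of $Q$, the $U_n$ with $n$ inactive, and the twins of all $n$-admissible pairs with $n$ active.

Use $M_\infty$, with one change to its numbering. When $n$ is found to be active, each state $(n,S)$ adds its own spare number to the set that it names. This learner identifies $\mathcal L$. Two distinct states name the same set only if they are $(n,S)$ and $(n,S')$ with $n$ inactive. In that case, $U_n$ is the only member of $\mathcal L$ containing $b_n$, so the next states again name $U_n$. Hence $\mathcal L\in\mathbf{ExtIt}$.

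Suppose that $N_e$ identifies $\mathcal L$, and choose $n=\langle e,s\rangle$ at which $N_e$ is settled. If $n$ were active, then $N_e$ would fail on a twin in $\mathcal L$. So $n$ is inactive and $U_n\in\mathcal L$. By Lemma 4(c), $N_e$ has infinitely many limits on $U_n$. □ (**Proposition 6**)

## 4. Names versus Limits

This section determines when a bound on limits can be turned into a bound on names. We begin with the positive result. Its proof adapts the idea, from [JMZ13, Theorem 15], of extending a hypothesis only while it keeps passing a test.

**Theorem 7.** Let $k$ be finite, and let $\mathcal L$ consist of infinite languages. Then $\mathcal L\in\mathbf{OrdIndIt}_k$ iff $\mathcal L\in\mathbf{InjIt}_k$.

*Proof.* Let $M$, with numbering $(X_j)$, witness $\mathcal L\in\mathbf{OrdIndIt}_k$. We may assume that $\mathcal L\neq\emptyset$. If $M^*(\sigma)=j$, say that a set $Z$ *refutes* $\sigma$ when $M(j,x){\downarrow}\ne j$ for some $x\in Z-\mathrm{content}(\sigma)$.

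**Claim 7.1.** The limits of $M$ on $L\in\mathcal L$ are the values $M^*(\sigma)$ such that $\sigma\in\mathrm{Seq}(L)$ and $L$ does not refute $\sigma$.

*Proof of Claim.* A prefix of a text for $L$ on which $M$ has already converged is not refuted. Conversely, if $\sigma$ is not refuted, follow it by a listing of the infinite set $L-\mathrm{content}(\sigma)$. On this text, $M$ converges to $M^*(\sigma)$. □ (**Claim 7.1**)

Consider those $\sigma$ for which $j=M^*(\sigma)$ is defined, $\mathrm{content}(\sigma)\subseteq X_j$, and $|X_j|\ge2\langle\sigma,0\rangle$. They form an infinite ce set. Enumerate it without repetition as $\sigma_0,\sigma_1,\ldots$. Put $j_n=M^*(\sigma_n)$ and $V_n=X_{j_n}$. Call $n$ *good* if:

(i) $V_n$ is infinite;

(ii) $V_n$ does not refute $\sigma_n$, but refutes each $\sigma_m$ with $m<n$ and $j_m=j_n$;

(iii) among any $k+1$ sequences in $\mathrm{Seq}(V_n)$ on which $M^*$ takes defined, pairwise distinct values, at least one is refuted by $V_n$.

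Goodness is $\Pi^0_2$. So there are uniformly ce sets $R_n$ such that $R_n$ is infinite iff $n$ is good.

Let $Y_{2n+1}=\{0,\ldots,2n\}$. For each $z$ with $z\le|R_n|$ and $2\langle\sigma_n,z\rangle\le|V_n|$, put the first $2\langle\sigma_n,z\rangle$ enumerated elements of $V_n$ into $Y_{2n}$. Note that $z=0$ always qualifies. The numbering $(Y_i)$ is effective.

If $n$ is good, then $Y_{2n}=V_n$. Otherwise, $|Y_{2n}|=2\langle\sigma_n,z\rangle$ for some $z$. Thus, distinct indices of finite sets name sets of distinct sizes. An infinite set $Z$ is named only by indices $2n$ with $n$ good and $V_n=Z$. By (ii), these $n$ have distinct $j_n$ and unrefuted $\sigma_n$. By (iii), there are at most $k$ of them.

The new learner keeps a pair $(j,n)$. It outputs $2n$ if $j_n=j$, and $2\langle j,n\rangle+1$ otherwise. The pair can be recovered from either output. Initially, $j$ is the initial hypothesis of $M$, and $n=0$. On input $x$, the learner computes $j'=M(j,x)$ and applies the first rule that fits.

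- If $j'\ne j$, move to $(j',0)$.
- If $j_n\ne j$, or if $x\in\mathbb N$ and a search of $x$ steps shows that $V_n$ refutes $\sigma_n$, move to $(j,n+1)$.
- Otherwise, stay.

On a text for $L\in\mathcal L$, the first component converges to a limit $j$ of $M$, and $X_j=L$. By Claim 7.1 and the infinitude of $L$, there is a least $n$ such that $j_n=j$ and $L$ does not refute $\sigma_n$. Arbitrarily large inputs keep arriving, so the second component converges to this $n$. It satisfies (i) and (ii), and it satisfies (iii) by Claim 7.1. Hence the learner converges to $2n$, and $Y_{2n}=L$. □ (**Theorem 7**)

Condition (iii) depends on knowing $k$. The next theorem shows that a fixed bound is essential.

**Theorem 8.** Some class of infinite languages lies in $\mathbf{OrdIndIt}_*-\mathbf{InjIt}_*$.

*Proof.* For $n=\langle e,s\rangle$, let $(Y_j)$ be the numbering of $N_e$. Set $z_0=n$, and perform rounds $i=0,1,\ldots$ with oracle $K$.

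In round $i$, search for the least $(n,z_i)$-probe $\tau_i$ for $N_e$, and put $j_i=N_e^*(\tau_i)$. Check that $Y_{j_0},\ldots,Y_{j_i}$ all agree with $U_n$ below $i$. If they do not, stop. If they do, the round is *complete*, and we set $z_{i+1}=\langle R,m\rangle$, where:

- $m$ is the least number exceeding $z_i$ and every $y$ with $q_y$ in $\tau_i$;
- $R$ records the entire computation so far, together with the exact stage at which each positively answered query enters $K$.

Let $\Gamma_n$ be the set of all $z_i$ that are defined. The correctness of a proposed record is decidable, apart from its negative oracle answers. Hence the complement of $\Gamma_n$ is ce, uniformly in $n$.

Say that $z$ *separates* an $n$-admissible pair $(F^0,F^1)$ if each $q_y\in F^0$ has $y<z$, and each $q_y\in F^1$ with $y\ge n$ has $y\ge z$. Let $\mathcal L$ consist of:

- $Q$;
- each $U_n$ for which $\Gamma_n$ is finite;
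- the two languages $F^i\cup\{d(F^0,F^1,z,\ell)\mid\ell\in\mathbb N\}$, $i=0,1$, whenever $z\in\Gamma_n$ separates the $n$-admissible pair $(F^0,F^1)$.

To identify $\mathcal L$, proceed like $M_\infty$, disregarding $\ell$, with the following change. On reading a witness $q_y$, discard $S$ and keep only $n$ and $y$, still conjecturing $U_n$. On a later input $x\in U_n$, decrease $y$ by one if $y$ is enumerated into the complement of $\Gamma_n$ within $x$ steps. On an input $d(F^0,F^1,z,\ell)$, choose the language with $i=1$ if $y\ge z$, and that with $i=0$ otherwise.

The value $y$ never increases, and never moves down from a member of $\Gamma_n$. So this choice is correct. If no witness precedes the first $d$-symbol, then the argument of Lemma 2 applies. On a text for $U_n$, the value $y$ converges to a member of $\Gamma_n$. Thus, there are finitely many limits on each $U_n\in\mathcal L$, and one limit on each other member of $\mathcal L$.

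Now suppose that $N_e$ identifies $\mathcal L$. Choose $n=\langle e,s\rangle$ at which $N_e$ is settled. If $\Gamma_n$ were finite, then $U_n$ would be in $\mathcal L$. By Lemma 4(a), every round would then be complete, making $\Gamma_n$ infinite. So $\Gamma_n$ is infinite, all rounds are complete, and $Y_{j_i}=U_n$ for every $i$.

Suppose that $j_i=j_{i'}$ with $i<i'$. Lemma 4(b) gives an admissible pair, which $z_{i'}$ separates. Follow $\tau_i$ and $\tau_{i'}\cdot x$ by the same listing of the corresponding $d$-symbols. This gives texts for two distinct members of $\mathcal L$, and $N_e$ fails on one of them. Hence the $j_i$ are infinitely many distinct names of $U_n$. □ (**Theorem 8**)

The main result of this section is that Theorem 7 fails for every $k>1$ once finite languages are allowed.

**Theorem 9.** There is a class $\mathcal L\in\mathbf{OrdIndIt}_2$ such that, for every effective learner identifying $\mathcal L$, some member of $\mathcal L$ has infinitely many names.

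The proof uses a way of finding inputs that a given learner forgets. Call $i$ the *level* of the symbol $c(i,y)$, and call $c(i,0)$ a *key*. Let $C_n=\{c(i,y)\mid i<n,\ y\in\mathbb N\}$.

**Lemma 10.** There is a procedure that, given a learner $M$, attempts to compute symbols $h_0,h_1,\ldots$ and sequences $\sigma_n,\sigma_n^+$. It succeeds for all $n$ if $M$ identifies every $C_n$ with $n\ge1$. Whenever the objects are defined:

(i) $h_n$ has level $n$ and is not a key;

(ii) $\mathrm{content}(\sigma_n)\subseteq C_n-\{h_0,\ldots,h_{n-1}\}$;

(iii) $\mathrm{content}(\sigma_n^+)=\mathrm{content}(\sigma_n)\cup\{h_0,\ldots,h_{n-1}\}$;

(iv) $M^*(\sigma_n){\downarrow}=M^*(\sigma_n^+)$.

*Proof.* Let $\sigma_0$ and $\sigma_0^+$ be empty. Given $\sigma_n$, $\sigma_n^+$, and $h_0,\ldots,h_{n-1}$, compute a repetition-free listing $t$ of $C_{n+1}-\{h_0,\ldots,h_{n-1}\}$ that begins with $c(n,0)$. Search for the least $\ell\ge1$ such that $t(\ell)$ has level $n$ and is ignored by $M^*(\sigma_n\cdot t[\ell])$. Put

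$$h_n=t(\ell),\qquad\sigma_{n+1}=\sigma_n\cdot t[\ell],\qquad\sigma_{n+1}^+=\sigma_n^+\cdot t[\ell+1].$$

Properties (i)–(iv) follow by induction. Since $\sigma_n^+\cdot t$ is a text for $C_{n+1}$, the search ends if $M$ identifies $C_{n+1}$. □ (**Lemma 10**)

*Proof of Theorem 9.* The idea is to enumerate a set $Z$ in stages, and to make infinitely many hypotheses of the opponent take turns keeping up with it. If one of them fails to keep up, then $Z$ stops growing and the opponent fails on $Z$. Our own learner also has infinitely many names for $Z$. However, wherever the enumeration stops, at most two of those names can be limits.

We let $\mathcal L=\bigcup_e\mathcal L^e$, where $\mathcal L^e$ consists of nonempty languages over its own copy of the symbols. The first number in a text therefore reveals $e$. Fix $e$, write $N=N_e$, and let $(Y_j)$ be the numbering of $N$. Apply Lemma 10 to $N$, using the $e$th copy of the symbols.

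The class $\mathcal L^e$ contains every $C_n$ with $n\ge1$. If some $h_i$ is undefined, then it contains nothing else.

Otherwise, call the $h_i$ *tags*, and say that $h_{\langle r,s\rangle}$ has *color* $r$. A finite set is *capped with color $r$* if it contains a tag of color $r$ whose level exceeds that of every key in the set. Take new symbols $\circ$, $\bullet_g$, and $\diamond_m$, called *markers*. For all $r$, $g$, and $m$, include in $\mathcal L^e$ the languages

$$\begin{aligned}
J&=\{\circ\}\cup\{c(i,y)\mid c(i,y)\text{ is not a tag}\},\\
J_r&=J\cup\{h_{\langle r,s\rangle}\mid s\in\mathbb N\},\\
B_{r,g,m}&=\{\circ,\bullet_g,\diamond_m\}\cup\{c(i,y)\in J_r\mid i,y\le m\}\cup\{h_{\langle r,m+1\rangle}\}.
\end{aligned}$$

Note that $B_{r,g,m}$ is capped with color $r$ and contains tags of no other color. Using the tags, compute a fat text $t_r$ for $J_r$, uniformly in $r$. Finally, include in $\mathcal L^e$ each nonempty set $Z_g$ produced by Figure 2.

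> Begin with $F=\emptyset$, and perform stages $s=0,1,\ldots$. Stage $s=\langle r,s'\rangle$ is as follows.
>
> 1. Search for $n\ge s$ and $\pi\in\mathrm{Seq}(J)$ such that $n$ exceeds every level occurring in $F$, and $N^*(\sigma_n\cdot\pi){\downarrow}=g$.
> 2. Find $\ell\ge s$ such that $\mathrm{content}(t_r[\ell])\supseteq(F\cap J)\cup\{\circ\}$. Find a tag $h$ of color $r$ whose level exceeds all levels in $\sigma_n^+\cdot\pi\cdot t_r[\ell]$. Put
> $$\xi_s=\sigma_n^+\cdot\pi\cdot t_r[\ell]\cdot h\cdot\bullet_g.$$
> Replace $F$ by $\mathrm{content}(\xi_s)$, and enumerate $F$ into $Z_g$.
> 3. Search for the least $\nu$ such that $j=N^*(\xi_s\cdot\#^\nu)$ ignores $\#$. Then search for a $p\ge s$ such that the part of $Y_j$ enumerated in $p$ steps equals $F$.

*Figure 2: The enumeration of $Z_g$. If a search never ends, then nothing more is enumerated.*

Step 2 only enlarges $F$, since the old tags occur in $\sigma_n^+$ and the old elements of $J$ occur in $t_r[\ell]$. So each nonempty $Z_g$ has exactly the markers $\circ$ and $\bullet_g$, and either is finite and capped, or contains every tag.

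The enumerations of all these sets can be started uniformly in $e$ and their parameters, whether or not every tag is defined. Thus, they can be used in an effective numbering.

**Claim 9.1.** $\mathcal L\in\mathbf{OrdIndIt}_2$.

*Proof of Claim.* The learner remembers $e$. Until a marker appears, its state is $(n,S)$, naming $C_n$. Here $n$ is least such that all keys read lie in $C_n$, and $S$ is the set of elements read that lie outside $C_n$. This pair can be updated iteratively. The only limit on $C_n$ is $(n,\emptyset)$.

If a marker appears in a text for a member of $\mathcal L^e$, then all tags are defined. From then on, the learner can decide whether a given symbol is a tag. Call a tag *noticed* if it is in $S$ when the first marker appears, or is read later.

The state is now $(T,\chi)$, where $T$ is the set of markers read. The value $\chi$ is *none* if no tag has been noticed, $r$ if the noticed tags have the single color $r$, and *mixed* otherwise. The states name languages as follows.

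- $(\{\circ\},\textit{none})$ names $J$, and $(\{\circ\},r)$ names $J_r$.
- $(\{\circ,\bullet_g\},\chi)$ names $Z_g$, for every $\chi$.
- $(\{\circ,\bullet_g,\diamond_m\},r)$ names $B_{r,g,m}$.

Both $T$ and $\chi$ converge, and only finitely many tags go unnoticed. So $\chi$ converges to *none* on $J$, to $r$ on $J_r$, and to *mixed* on an infinite $Z_g$.

On a set capped with color $r$, the capping tag is always noticed, because no key can remove it from $S$. So $\chi$ converges to $r$ on $B_{r,g,m}$. On a finite $Z_g$ capped with color $r$, it converges to $r$ or to *mixed*. □ (**Claim 9.1**)

Now suppose that $N=N_e$ identifies $\mathcal L$. By Lemma 10, all tags are defined. If $J$ has infinitely many names, then we are done, so assume otherwise. Each $\sigma_n$ lies in $\mathrm{Seq}(J)$, and so extends, within $\mathrm{Seq}(J)$, to a sequence leading $N$ to a name of $J$. Some name $g$ is reached in this way for infinitely many $n$. Fix this $g$.

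**Claim 9.2.** Every stage in the enumeration of $Z_g$ ends.

*Proof of Claim.* Step 1 ends by the choice of $g$, and step 2 always ends. Suppose that step 3 does not end at stage $s$. Then $Z_g=F\in\mathcal L$, and $\xi_s\cdot\#^\infty$ is a text for it. So $\nu$ is found, and $j$ is the limit of $N$ on this text. Hence $Y_j=F$, and $p$ is found too, a contradiction. □ (**Claim 9.2**)

Fix $\theta\in\mathrm{Seq}(J)$ with $N^*(\theta)=g$. On the text $\theta\cdot t_r$ for $J_r$, the learner $N$ converges to some $g_r$, which ignores all of $J_r$. By Lemma 10(iv), at each sufficiently large stage $s=\langle r,s'\rangle$,

$$N^*(\xi_s)=N(g_r,\bullet_g).$$

Step 3 therefore finds the same hypothesis at all these stages. Call it $j_r$. For arbitrarily large $s$, some enumeration of $Y_{j_r}$ for at least $s$ steps equals the value of $F$ at stage $s$. Hence

$$Y_{j_r}=Z_g\qquad\text{for every }r.$$

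**Claim 9.3.** If $r\ne r'$, then $j_r\ne j_{r'}$.

*Proof of Claim.* Choose $\ell$ such that $\theta\cdot t_r[\ell]$ and $\theta\cdot t_{r'}[\ell]$ lead to $g_r$ and $g_{r'}$, respectively. Choose $m$ such that their contents lie in $B_{r,g,m}$ and $B_{r',g,m}$, respectively.

Follow $\theta\cdot t_r[\ell]$ by a listing of $B_{r,g,m}\cap J_r$, all of which $g_r$ ignores. Then append $\bullet_g$ and enough copies of $\#$ to reach $j_r$. Continuing with $\diamond_m\cdot\#^\infty$ gives a text for $B_{r,g,m}$. Do the same for $r'$. If $j_r=j_{r'}$, then $N$ has the same limit on both texts, although the two languages differ. □ (**Claim 9.3**)

Thus, $Z_g\in\mathcal L$ has infinitely many names. □ (**Theorem 9**)

Corollary 5, Theorem 9, and the equality $\mathbf{InjIt}_1=\mathbf{OrdIndIt}_1$ of [JMZ13, Theorem 15] together give Figure 1.

**Corollary 11.** Let $k,k'\in\{1,2,\ldots,*\}$.

(a) Each of $\mathbf{InjIt}_k\subseteq\mathbf{InjIt}_{k'}$, $\mathbf{InjIt}_k\subseteq\mathbf{OrdIndIt}_{k'}$, and $\mathbf{OrdIndIt}_k\subseteq\mathbf{OrdIndIt}_{k'}$ holds iff $k\le k'$.

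(b) $\mathbf{OrdIndIt}_k\subseteq\mathbf{InjIt}_{k'}$ iff $k=1$.

The proof of Theorem 9 does not provide a uniformly decidable class, and we leave that case open.

**Problem 12.** For finite $k\ge2$, does every uniformly decidable class in $\mathbf{OrdIndIt}_k$ belong to $\mathbf{InjIt}_k$?

## 5. Coding versus Computational Power

No oracle reduces the coding needed for $\mathcal G_k$. In this section, we combine these classes so that an oracle helps by a prescribed amount.

For finite sequences of numbers, say that $\bar y$ *dominates* $\bar x$ if they have the same length and $y_i\ge x_i$ for all $i$. A *cost function* is a total computable map $\gamma$ from such sequences to $\{1,2,\ldots,\infty\}$, with $\gamma(\bar y)\le\gamma(\bar x)$ whenever $\bar y$ dominates $\bar x$. We read $\gamma(\bar y)\le *$ as $\gamma(\bar y)<\infty$.

**Theorem 13.** For each cost function $\gamma$, there is a uniformly decidable class $\mathcal L_\gamma\in\mathbf{It}$ such that, for each oracle $A$ and each $k\in\{1,2,\ldots,*\}$, the following are equivalent.

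(a) $\mathcal L_\gamma\in\mathbf{InjIt}_k[A]$.

(b) $\mathcal L_\gamma\in\mathbf{OrdIndIt}_k[A]$.

(c) Some total $A$-computable function $f$ satisfies $\gamma(f[n])\le k$ for all $n$.

*Proof.* For $\bar y$ of length $n$, let $E(\bar y)=\{c(i,y_i)\mid i<n\}$. A *label* is a pair $\mu=(\bar y,D)$, where $D$ is a finite subset of $C_n-E(\bar y)$. For $G\in\mathcal G_{\gamma(\bar y)}$, let

$$L_{\mu,G}=D\cup\{(\mu,x)\mid x\in G\}\cup\begin{cases}E(\bar y),&\text{if }!\in G^+;\\ \emptyset,&\text{otherwise.}\end{cases}$$

Distinct pairs $(\mu,G)$ give distinct languages. Let $\mathcal L_\gamma$ consist of all $C_n$ and all $L_{\mu,G}$. This class is uniformly decidable.

To identify $\mathcal L_\gamma$, conjecture the least $C_n$ containing the data until a symbol $(\mu,x)$ appears. Then run $M_{\gamma(\bar y)}$ on the second components of such symbols, treating other inputs as $\#$. Conjecture $L_{\mu,G}$ whenever it conjectures $G$. Thus, $\mathcal L_\gamma\in\mathbf{It}$.

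The implication (a) ⇒ (b) is immediate.

(b) ⇒ (c). Let $M$, with numbering $(X_j)$, witness (b). Apply Lemma 10 to $M$, and define $f$ by $h_i=c(i,f(i))$. Then $f$ is total and $A$-computable.

Fix $n$, and let $\mu=(f[n],\mathrm{content}(\sigma_n))$. Define a learner $M'$, with initial hypothesis $M^*(\sigma_n)=M^*(\sigma_n^+)$, by

$$M'(j,x)=M(j,(\mu,x)),\qquad M'(j,\#)=M(j,\#),\qquad X'_j=\{x\mid(\mu,x)\in X_j\}.$$

Take a text for $G\in\mathcal G_{\gamma(f[n])}$, and replace each number $x$ in it by $(\mu,x)$. Prefix the result with $\sigma_n^+$ if $!\in G^+$, and with $\sigma_n$ otherwise. This gives a text for $L_{\mu,G}$. After the prefix, $M$ behaves on it exactly as $M'$ does on the original text. So $M'$ identifies $\mathcal G_{\gamma(f[n])}$ with at most $k$ limits per language. Theorem 3 gives $\gamma(f[n])\le k$.

(c) ⇒ (a). Until a symbol $(\mu,x)$ appears, the learner keeps the least $n$ such that $C_n$ contains the data. It also keeps the set $S$ of those $c(i,y)$ read for which $y<f(i)$. All states $(n,S)$ are auxiliary. However, when

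$$S=\{c(i,y)\mid i<n,\ y<f(i)\},$$

the learner uses instead a single designated state naming $C_n$. From that state, it can recover $S$ using $f$. This identifies each $C_n$.

When a label $\mu=(\bar y,D)$ appears, there are two cases.

CASE $[\gamma(\bar y)\le k]$. Run $M_{\gamma(\bar y)}$ as above.

CASE [otherwise]. By (c) and the monotonicity of $\gamma$, the sequence $\bar y$ does not dominate the prefix of $f$ of the same length. Let $i$ be least with $y_i<f(i)$. The set $S$ shows whether $c(i,y_i)$ has been read. Moreover, $c(i,y_i)\in L_{\mu,G}$ iff $!\in G^+$. Run $M^+_{\gamma(\bar y)}$, first feeding it $!$ if $c(i,y_i)\in S$. Translate each $(\mu,x)$ into $x$, the symbol $c(i,y_i)$ into $!$, and all other inputs into $\#$. If the target is $L_{\mu,G}$, then the simulated learner receives a text for $G^+$.

In either case, a state consists of $\mu$ and a state of the simulated learner. It names $L_{\mu,G}$ if the simulated state names $G$ (respectively, $G^+$), and is auxiliary otherwise. The case that applies depends only on $\mu$, $\gamma$, and $k$. So the numbering is effective without an oracle. By Lemma 2, the learner identifies $\mathcal L_\gamma$, and each set has at most $k$ names. □ (**Theorem 13**)

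The proof of (b) ⇒ (c) assumes nothing about the numbering. Hence the theorem remains true if the hypothesis space may also use the oracle.

To apply the theorem, we use two classical facts about trees of finite sequences of numbers.

(T1) For each computable ordinal $\alpha$, some computable tree has exactly one infinite path, and that path is Turing equivalent to $\emptyset^{(\alpha)}$. Indeed, $\emptyset^{(\alpha)}$ is a $\Pi^0_2$ singleton [Sac90, Chapter II], and every $\Pi^0_2$ singleton is Turing equivalent to the unique path of a computable tree [JM69].

(T2) (Kleene; see [Rog67, Chapter 16].) Some computable tree has an infinite path, but no hyperarithmetical one.

**Corollary 14.**

(a) Some uniformly decidable class in $\mathbf{InjIt}_*$ lies outside $\mathbf{OrdIndIt}_k[A]$ for every finite $k$ and every $A$.

(b) Let $\alpha_1\ge\cdots\ge\alpha_m$ be computable ordinals. There is a uniformly decidable $\mathcal L\in\mathbf{InjIt}_{m+1}$ such that, for $1\le k\le m$ and every $A$,

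$$\mathcal L\in\mathbf{InjIt}_k[A]\iff\mathcal L\in\mathbf{OrdIndIt}_k[A]\iff\emptyset^{(\alpha_k)}\le_T A.$$

(c) Some uniformly decidable class in **It** lies in $\mathbf{InjIt}_1[A]$ for some $A$, but lies outside $\mathbf{OrdIndIt}_*[A]$ for every hyperarithmetical $A$.

*Proof.* For (a), take $\gamma(\bar y)=|\bar y|+1$.

For the other parts, suppose that $T$ is a computable tree, and that $f[n]$ dominates a node of $T$ for infinitely many $n$. The nodes dominated by prefixes of $f$ form an infinite, $f$-computable subtree whose branching is bounded by $f$. By König's lemma, this subtree has a path. Its leftmost path is computable from the jump of $f$. If the path is unique, then it is computable from $f$.

For (b), take trees $T_1,\ldots,T_m$ for $\alpha_1,\ldots,\alpha_m$ as in (T1). Let $\gamma(\bar y)$ be the least $k\le m$ such that $\bar y$ dominates a node of $T_k$, or $m+1$ if there is none. Since $\gamma\le m+1$, we have $\mathcal L_\gamma\in\mathbf{InjIt}_{m+1}$.

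If $A$ computes $\emptyset^{(\alpha_k)}$, then the path of $T_k$ witnesses Theorem 13(c). Conversely, suppose that $f$ witnesses that condition. Then, for some $k'\le k$, infinitely many prefixes of $f$ dominate nodes of $T_{k'}$. So $f$ computes $\emptyset^{(\alpha_{k'})}$, and hence $\emptyset^{(\alpha_k)}$.

For (c), take $T$ as in (T2). Let $\gamma(\bar y)=1$ if $\bar y$ dominates a node of $T$, and $\gamma(\bar y)=\infty$ otherwise. Any path of $T$ witnesses Theorem 13(c) for $k=1$. A hyperarithmetical witness for $k=*$ would yield a hyperarithmetical path. □ (**Corollary 14**)

## 6. Conclusion

We measured the coding done by an iterative learner by counting names and by counting limits, and determined all inclusions among the resulting models. Each additional name increases learning power, and finitely many names per language do not capture all of iterative learning (Section 3). The two measures agree at each finite level for classes of infinite languages. In general, however, two limits can require infinitely many names (Section 4). Even when coding can be removed, removing it may require any prescribed iterate of the jump along a computable ordinal, or more than all of them (Section 5).

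Two directions seem worth pursuing. One is Problem 12, which asks whether the measures agree on uniformly decidable classes. The other concerns auxiliary hypotheses. Like the injective learners of [JMZ13], our learners may pass through languages outside the target class. It would be interesting to know which of our trade-offs survive when they may not.
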